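\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal V}

\title{A Simpler Proof that EF1 Orientations Exist\\ for Monotone Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An orientation of indivisible goods gives each item to an agent for whom it is relevant. Deligkas, Eiben, Goldsmith and Korchemna proved that an EF1 orientation exists whenever the valuations are monotone and each item is relevant to someone. Their algorithm takes time $O(mn^3r)$ with unit-cost value queries, where there are $m$ items and $n$ agents and each valuation takes at most $r$ values. We give a simpler proof of this theorem, including the time bound. Our algorithm still trades bundles along envy cycles, but it has no separate step that repairs them afterwards. Its analysis needs one invariant, that no agent's value ever falls, and EF1 is verified once, on the output. For three agents, a suitable choice of items makes the same algorithm run in polynomial time.
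\end{abstract}

\section{Introduction}

When goods cannot be split, some envy may be unavoidable. A standard compromise is \emph{envy-freeness up to one item} (EF1), which tolerates envy that disappears once a single item is taken from the envied bundle \citep{Budish}. For monotone valuations, the envy-cycle elimination algorithm of \citet{Lipton} always achieves it.

That algorithm may, however, leave an item with an agent who has no use for it. \citet{CFKS} studied allocations that avoid this, called \emph{orientations}, in a model where the items are the edges of a graph. \citet{DEGK} let each item be relevant to any nonempty set of agents. Their main theorem says that, for monotone valuations, an EF1 orientation exists and can be computed in pseudopolynomial time. How much has to be added to envy-cycle elimination to obtain this theorem? We show that it is enough to run each step among the agents who care about the current item, and to continue until every item is with such an agent.

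\subsection{Our contribution}

We reprove the theorem of \citet{DEGK} in full (Theorem~\ref{thm:main}). Their proof maintains four properties of a partial allocation: it is an orientation, it is EF1, its envy graph is acyclic whenever an item is added, and no agent's value decreases. We carry only the last one through the algorithm.

\begin{itemize}
\item \emph{Bundles are not repaired.} The original algorithm strips the irrelevant items from the bundles after each trade. We leave them in place and treat them like unallocated items. The intermediate allocations need not be orientations; being one is just the stopping condition.
\item \emph{EF1 is not proved by induction.} The original proof checks that EF1 survives the addition of an item, and then that it survives a trade followed by deletions. We name the item that agent $i$ should remove from a final bundle: the last to arrive \emph{among those relevant to $i$}. One chain of inequalities replaces both checks.
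\item \emph{No envy graph is maintained.} There is no subroutine that eliminates all cycles. Each step compares only the agents to whom the current item is relevant.
\end{itemize}

With unit-cost value queries, the running time is $O(mnd^2r)$, where $d\le n$ is the largest number of agents to whom an item is relevant. This implies the original bound $O(mn^3r)$. Separately from the main proof, we show that the algorithm can be run in time $O(m^5)$ for three agents with monotone valuations (Corollary~\ref{cor:three}). \citet{DEGK} asked whether this case can be solved in polynomial time.

\subsection{Related Work}

The closest work is that of \citet{DEGK}, and we know of no other proof of their theorem. We keep two of their ideas: an item goes to an agent who is unenvied among those to whom it is relevant, and trades are counted through the ranges of the valuations. A rule of the first kind was used earlier for doubly monotone valuations by \citet{ACIW} and \citet{BSV}.

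Trading along envy cycles is due to \citet{Lipton}. In their setting it suffices to trade when no agent is unenvied; \citet{Suksompong} traces this observation to the survey of \citet{Survey} and uses it to find an unconstrained EF1 allocation in time $O(mn)$. Removing the most recently added item is the familiar explanation of why envy-cycle elimination is fair, and is used for example by \citet{PR}. Our observation is that this explanation, restricted to the items relevant to the envious agent, remains valid when items also leave bundles, and that it does not require the bundles to form an orientation along the way.

The restriction to goods matters: for chores, EF1 orientations can fail to exist even on simple graphs; see \citet{SWL}.

\section{Preliminaries}

There is a set $N$ of $n$ agents and a set $A$ of $m\ge1$ items. Agent $i$ has a valuation $\V_i\colon 2^A\to\mathbb R$ with $\V_i(\emptyset)=0$. It is \emph{monotone} if $\V_i(S)\le\V_i(T)$ whenever $S\subseteq T$. We write $r$ for the largest number of distinct values taken by a valuation.

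A \emph{partial allocation} $\pi=(\pi_i)_{i\in N}$ consists of pairwise disjoint subsets of $A$, called bundles. It is an \emph{allocation} if the bundles cover $A$. The \emph{value} of agent $i$ is $\V_i(\pi_i)$, and $i$ \emph{envies} $j$ if $\V_i(\pi_j)>\V_i(\pi_i)$.

\begin{definition}[EF1]
An allocation $\pi$ is EF1 if, for all $i,j\in N$ such that $i$ envies $j$, some $a\in\pi_j$ satisfies $\V_i(\pi_j\setminus\{a\})\le\V_i(\pi_i)$.
\end{definition}

\paragraph{Relevant items.}
Item $a$ is \emph{relevant} to agent $i$ if $\V_i(S\setminus\{a\})<\V_i(S)$ for some $S\subseteq A$. Let $A_i$ be the set of these items. Under a monotone valuation, deleting an irrelevant item never changes the value of a set, so
\begin{equation}\label{eq:relevant}
\V_i(S)=\V_i(S\cap A_i)\qquad\text{for all }S\subseteq A.
\end{equation}
The \emph{agent list} of $a$ is $N_a=\{i\in N: a\in A_i\}$, and $d=\max_a|N_a|$. As in \citet{DEGK}, every agent list is assumed to be nonempty, the lists are part of the input, and evaluating a bundle counts as one step.

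\paragraph{Orientations.}
An \emph{orientation} is an allocation with $\pi_i\subseteq A_i$ for every agent $i$. In a partial allocation, call an item $a$ \emph{settled} if an agent of $N_a$ holds it, and \emph{unsettled} otherwise. In particular, unallocated items are unsettled. Thus a partial allocation is an orientation exactly when all items are settled.

\section{EF1 orientations for monotone valuations}

Think of each bundle as the contents of a box. Algorithm~\ref{alg:main} has two operations. A \emph{move} puts one item into a box, taking it out of its previous box if it had one. A \emph{trade} changes the owners of some boxes and leaves their contents alone.

\begin{algorithm}[ht]
\caption{Settling the items}\label{alg:main}
\begin{algorithmic}[1]
\STATE Give each agent an empty box.
\WHILE{some item $a$ is unsettled}
  \IF{some $k\in N_a$ is envied by no agent of $N_a$}
    \STATE \emph{Move} $a$ into the box of $k$.
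  \ELSE
    \STATE \emph{Trade}: find a cycle of agents in $N_a$, each envying the next, and give each the box of the next.
  \ENDIF
\ENDWHILE
\RETURN the contents of each agent's box.
\end{algorithmic}
\end{algorithm}

The cycle needed for a trade exists because every agent of $N_a$ is then envied by another one: step from an agent to an envier in $N_a$ until someone repeats.

\begin{theorem}\label{thm:main}
Suppose that the valuations are monotone and every item is relevant to some agent. Then Algorithm~\ref{alg:main} returns an EF1 orientation in time $O(mnd^2r)$, and hence in time $O(mn^3r)$.
\end{theorem}

\begin{proof}
\emph{Termination.} No agent's value ever falls: a move can only take from an agent an item that is irrelevant to her, and a trade strictly benefits everyone involved. So there are at most $n(r-1)$ trades. Each move reduces the number of unsettled items by one, so at most $m$ moves occur in a row. The algorithm therefore stops after $O(mnr)$ iterations. All items are then settled, so the output $\pi$ is an orientation.

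\emph{Fairness.} Suppose that $i$ envies $j$ in $\pi$. By \eqref{eq:relevant}, the set $\pi_j\cap A_i$ is nonempty. Let $a$ be its most recently moved item, and let $B$ be the contents of $j$'s final box just before $a$ entered it for the last time. The other items of $\pi_j\cap A_i$ did not move afterwards, so they all lie in $B$. Since $i\in N_a$, agent $i$ valued $B$ at most as much as her own bundle at that time, and her value has not fallen since. Hence
\[
\V_i(\pi_j\setminus\{a\})
=\V_i\bigl((\pi_j\cap A_i)\setminus\{a\}\bigr)
\le\V_i(B)
\le\V_i(\pi_i).
\]

\emph{Running time.} Store the box of each item, the pairing of boxes with agents, and a list of the unsettled items. Comparing all pairs of agents in $N_a$ and performing the move or trade takes time $O(d^2)$ per iteration. After a move we delete $a$ from the list, and after each of the fewer than $nr$ trades we rebuild the list in time $O(md)$. The total is $O(mnd^2r)$.
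\end{proof}

\subsection{Three agents}

The proof of Theorem~\ref{thm:main} allows any choice of unsettled items, and it counts only the values that agents actually attain during the run. For three agents we can keep the number of these values small.

\begin{corollary}\label{cor:three}
Under the assumptions of Theorem~\ref{thm:main}, an EF1 orientation for three agents can be computed in time $O(m^5)$.
\end{corollary}

\begin{proof}
It suffices to choose the items, in constant time per iteration, so that each agent attains $O(m^4)$ values. Group the unsettled items by agent list, and always pick one whose list is longest. Items with $|N_a|=3$ are then placed first and stay settled. Items with $|N_a|=1$ are placed last and cause no trade. Each of these two stages has at most $m$ moves, each changing one box, and so contributes $O(m)$ values.

In the middle stage only items with $|N_a|=2$ move. For each pair $L$ of agents, arrange the items with list $L$ on a circle. We ensure that each box meets each circle in an \emph{arc}, that is, a possibly empty set of consecutive items. Trades preserve this property.

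The recipient of a move can be chosen from $L$ alone, so we may decide which unsettled item of the circle to move once the recipient is known. Let $P$ be the recipient's arc, $Q$ the arc of the other agent of $L$, and $R$ the arc of the third agent. The unsettled items of the circle are those outside $P\cup Q$, and there is at least one.
\begin{itemize}
\item If $P=\emptyset$, move an end of $R$. If $R$ is empty or is the whole circle, move any unsettled item of the circle instead.
\item If $P\ne\emptyset$, the rest of the circle is a path, and $Q$ is a proper, possibly empty, subpath of it. Move an end of this path that is not in $Q$. This item is adjacent to $P$, and if it lies in $R$ then it is an end of $R$.
\end{itemize}
In both cases arcs remain arcs, and the choice takes constant time if we store the ends of the arcs.

Throughout the middle stage, an agent's value is determined by which of the three boxes she holds and by that box's arcs on the two circles relevant to her. A circle has $O(m^2)$ arcs, so she attains $O(m^4)$ values.
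\end{proof}

\section{Discussion and Open Problems}

For monotone valuations, the fairness argument uses only two facts about a run that starts from empty boxes. An item enters a box only when no agent on its list envies the owner, and values never fall. Any procedure that respects these two rules and settles every item produces an EF1 orientation.

Our general time bound, like the original one, depends on $r$, which can be exponential in $m$. We do not resolve the question of \citet{DEGK} whether polynomial time is possible for any number of agents. Four agents are a natural next case. There an item can be relevant to three agents and still become unsettled, which the circle construction does not handle.

\end{document}
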